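\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\usepackage[algo2e,linesnumbered,ruled]{algorithm2e}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\qed}{\hfill$\blacksquare$}
\allowdisplaybreaks
\begin{document}

\title{Polynomial-Time Split Learning of Widening or Quantized Random Chaotic Tanh Networks of Polynomial Depth from Precise Vector Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Split learning normally exchanges activations and gradients for every batch. SplitMe avoids this by training an inverse server-side model on the labels and rebuilding the forward model by least squares, but has no guarantee for the resulting predictor. We prove that this architecture, with a different training rule, learns networks of any polynomial depth in polynomial time. The labels are the full output vectors of a dense, bias-free tanh network with i.i.d.\ symmetric sub-Gaussian weights, gain above one, input dimension $d$ and depth $L\le\mathrm{poly}(d)$. Either each layer has one more neuron than the last, in which case real Gaussian weights are allowed, or the width is constant and the weights lie on an inverse-polynomial grid. The inputs are random and nearly orthogonal, for example suitably scaled Gaussian or Boolean vectors. Given $\mathrm{poly}(d)$ examples accurate to $O(L\log d+\log(1/\epsilon))$ bits, our method recovers all weights to error $\epsilon$, up to neuron symmetries, in time $\mathrm{poly}(d,\log(1/\epsilon))$ with high probability. It uses one upload of labels and one download of targets. For $L\ge\log^2d$, the same networks cannot be learned from polynomially many squared-loss gradients with adversarial inverse-polynomial error. The exponent of our running time is a large constant.
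\end{abstract}

\section{Introduction}

Split federated learning (SFL) lets a weak client train a large model by handing most layers to a server \cite{splitfed}. The price is an exchange of smashed data and gradients for every batch. For the Open Radio Access Network (O-RAN), Gu, You, Ren and Guo proposed an alternative called SplitMe \cite{splitme}. The server trains an \emph{inverse} model from labels to the cut layer, and the client fits the resulting targets. The forward server-side model is then reconstructed one layer at a time by least squares.

The analysis in \cite{splitme} bounds gradients of surrogate losses and does not address the accuracy of the reconstructed network. This leaves the basic question: \textit{can a deep network be learned efficiently through its inverse, with no gradient crossing the cut?} We study it for vector-valued regression, with labels produced by an unknown teacher
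\begin{equation}
y=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),\qquad\sigma=\tanh.
\label{teacher}
\end{equation}

There are two challenges. \textbf{(i) Finding the last layer.} The hidden neurons are dependent, and earlier layers also leave non-Gaussian directions in the labels. Guarantees for independent component analysis therefore do not apply. \textit{We need an efficiently usable property that singles out the last layer at every depth.} \textbf{(ii) Error growth.} Inverting a layer can multiply the error by a power of $d$, while polynomially many samples determine moments only to inverse-polynomial accuracy. Moment estimates alone thus support only a constant number of inversions. \textit{We need exponential accuracy from polynomially many samples.}

\begin{table}[!tbp]
\setlength\tabcolsep{2pt}
\caption{Comparison with Existing Guarantees for Learning Networks.}
\centering\footnotesize
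\begin{tabular}{c|c|c|c|c}
\hline
Methods&Teacher&Depth&Data&Cost\\\hline
\cite{gklw,bjw}&ReLU&$2$&random&polynomial\\
\cite{dsv}&dense random&constant&random&$d^{\mathrm{poly}(1/\epsilon)}$\\
\cite{abgm}&random, degree $d^\gamma$&$<1/\gamma$&random&polynomial\\
\cite{tang}&convex polynomial&$L$&queries&$d^{L^2+O(L)}$\\
InvPeel&dense random tanh&$\mathrm{poly}(d)$&random&$\mathrm{poly}(d,\log\frac1\epsilon)$\\\hline
\end{tabular}
\label{compare}
\end{table}

In this paper, we meet both challenges with a method called InvPeel. For the first, a single neuron is bounded, whereas a diffuse combination of neurons has large high moments. We give a constant-degree sum-of-squares proof of this distinction, uniformly in the depth. For the second, one spare neuron per layer makes all pre-activations satisfy an exact linear equation. This equation acts as a parity check and turns a statistical estimate into an arbitrarily accurate one. At constant width, rounding to the weight grid serves the same purpose. Our contributions are as follows:
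\begin{itemize}
\item We recover all weights of a random teacher \eqref{teacher} with gain above one, at any polynomial depth, in polynomial time (Theorem~1). The network must widen by one neuron per layer or have quantized weights and constant width. The inputs must be nearly orthogonal, and the labels must be full output vectors with polynomially many accurate bits. We know of no earlier polynomial-time guarantee for dense random networks of unbounded depth from random examples (Table~\ref{compare}).
\item In this setting, split training needs one exchange and no smashed data. The server learns $W_2,\dots,W_L$ from the labels alone, and the client solves one least-squares problem (Corollary~1).
\item As a complement, we show that for $L\ge\log^2d$ the same teachers defeat correlational queries of inverse-polynomial tolerance (Theorem~2). Inverse training can therefore succeed where backpropagation with such inexact squared-loss gradients fails.
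\end{itemize}

\section{Related Works}

\textbf{Training without gradient feedback}: Auxiliary local losses remove the backward message from SFL \cite{han}. Using inverses to produce hidden targets is the idea of target propagation \cite{bengio}, and closed-form layer-wise fitting appears in \cite{zhuang,fp}. SplitMe \cite{splitme} combines the last two ideas. We adopt its architecture, but replace its stochastic gradient updates and use vector labels in place of class labels.

\textbf{Provable learning of networks}: Two-layer networks with vector outputs can be learned by undoing the output layer \cite{gklw,bjw}. Daniely, Srebro and Vardi \cite{dsv} give an approximation scheme for dense random networks of constant depth. Unlike ours, their result allows scalar outputs and any input law on the sphere. The closest predecessor is Arora et al.\ \cite{abgm}, who peel sparse random threshold networks from the observed side and recover $\pm1$ weights exactly. Layer-wise unmixing also underlies Gaussianization \cite{gauss}, and \cite{lei} inverts networks whose weights are known. Recent guarantees at large depth use chosen queries \cite{tang} or labels that expose intermediate levels \cite{daniely}. On the negative side, worst-case networks with two hidden layers are already hard \cite{cgkm}. Deep random networks with binary labels are hard for statistical queries \cite{das,aak}, and Theorem~2 adapts this phenomenon to our ensemble.

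\textbf{Techniques}: The variance and correlation recursions come from mean-field theory \cite{poole}, and the interpolation in Lemma~1 is standard for random matrices \cite{lp}. Sum-of-squares dictionary learning is due to \cite{bks}. The spectral constraint and Gaussian rounding in Lemma~7 follow Ma, Shi and Steurer \cite{mss}. The local iteration is in the spirit of FastICA \cite{fastica}. \textit{The main new ingredients are the depth-independent certificate (Lemmas 5 and 6), the refinement for dependent neurons (Lemma~8), and the parity check (Lemma~9).}

\section{Design of InvPeel}

\subsection{System Model}

\textbf{xApp and rApp}: As in \cite{splitme}, an xApp is the client and an rApp is the server. The xApp holds $n$ i.i.d.\ examples $(x_j,y_j)$.

\textbf{Teacher}: Let $d_0=d$, $W_l\in\R^{d_l\times d_{l-1}}$, and
\[
h_0=x,\quad z_l=W_lh_{l-1},\quad h_l=\sigma(z_l),\quad y=z_L .
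\]
Fix a rational gain $g>1$, which places the network in the chaotic phase \cite{poole}. Let $q>0$ be the unique number such that
\[
\Gamma\sim\mathcal N(0,q),\quad U=\sigma(\Gamma),\quad s^2=\E U^2=q/g^2 .
\]
It exists because $\E U^2/q$ decreases from $1$ to $0$ as $q$ grows.

\textbf{Notation}: $\E_x$ averages over the input with the weights fixed, and $\Eh$ averages over the sample. Norms are Euclidean or spectral unless marked. An event is \emph{overwhelming} if it fails with probability $d^{-\omega(1)}$. We write $X\prec Y$ if $|X|\le d^\varepsilon Y$ is overwhelming for every fixed $\varepsilon>0$, uniformly in all indices.

\subsection{Workflow of InvPeel}

\textbf{Step 1 (Label upload).} The xApp sends its labels. The rApp sets $\hat z_L=y$ for each sample.

\textbf{Step 2 (Inverse server-side model).} For $l=L-1,\dots,1$, let $\hat y$ be the first $d_l$ coordinates of $\hat z_{l+1}$. The rApp runs Algorithm~\ref{alg} on these vectors to obtain a matrix $B$. It sets $\hat h_l=B\hat y$ and $\hat z_l=\sigma^{-1}(\hat h_l)$.

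\textbf{Step 3 (Target download).} The rApp sends $\hat z_1$ for each sample.

\textbf{Step 4 (Forward model).} With $\hat h_0=x$, the weights are
\begin{equation}
\widehat W_l=\Eh[\hat z_l\hat h_{l-1}^\top]\,\bigl(\Eh[\hat h_{l-1}\hat h_{l-1}^\top]\bigr)^{-1}.
\label{ls}
\end{equation}
The xApp computes $\widehat W_1$ and the rApp computes the rest. For a deeper cut, the rApp includes the other client-side layers in Step~3.

\subsection{Recovery Analysis}

Fix constants $K,\beta\ge1$. The learner knows $g,K,\beta$ and the architecture, but not the laws of the weights or inputs.

\textbf{Assumption 1.} \textit{(random teacher)} We have $2\le L\le d^\beta$. All weights are independent, and the entries of $W_l$ are distributed as $g\zeta/\sqrt{d_{l-1}}$. Here $\zeta$ is symmetric, $\E\zeta^2=1$ and $\E e^{\zeta^2/K^2}\le2$. One of the following holds:
\begin{itemize}
\item[(W)] $d_l=d+l$ for all $l$.
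\item[(Q)] $d_l=d$ for all $l$, and the weights are integer multiples of a known $\Delta\ge d^{-\beta}$.
\end{itemize}
Case (W) includes real Gaussian weights. Case (Q) includes binary, ternary and fixed-point weights.

\textbf{Assumption 2.} \textit{(nearly orthogonal inputs)} The inputs are independent of the weights, and $\|x\|\le K\sqrt d$. For unit $a$, $\E(a\cdot x)^2\ge d^{-\beta}$ and $\E(a\cdot x)^4\le K^4$. For independent inputs $x,x'$,
\[
\|x\|_\infty\prec1,\quad\|x\|^2-s^2d\prec\sqrt d,\quad x\cdot x'\prec\sqrt d .
\]
This covers independent centered sub-Gaussian coordinates of variance $s^2$, and mixtures of such laws, after discarding an event of probability $e^{-\Omega(d)}$.

\textbf{Theorem 1.} Under Assumptions 1 and 2, there is $C=C(g,K,\beta)$ such that the following holds for large $d$ and all $\epsilon\in(0,1)$. Give InvPeel $n=d^C$ examples, each perturbed arbitrarily by at most $\epsilon d^{-CL}$. It runs in time polynomial in $d$ and $\log(1/\epsilon)$. With probability at least $1-1/d$ over the weights, the examples and its own randomness, there are signed permutation matrices $\Pi_l$, with $\Pi_0=I$ and $\Pi_L=I$, such that
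\[
\|\widehat W_l-\Pi_lW_l\Pi_{l-1}^\top\|\le\epsilon,\qquad l=1,\dots,L .
\]
Appendices A and B prove Theorem~1. The matrices $\Pi_l$ are unavoidable, since they do not change the network function.

\textbf{Corollary 1.} \textit{(one exchange)} Under the same conditions, with a larger $C$, one upload and one download produce a split model within $\epsilon$ of the teacher at \emph{every} $x$ with $\|x\|\le K\sqrt d$.

Indeed, $\|W_l\|=O(1)$ on the event used to prove Theorem~1. Weight errors are therefore amplified by at most $d^{O(L)}$, and it suffices to replace $\epsilon$ by $\epsilon d^{-O(L)}$.

A \emph{correlational query} is a function $G$ with $\E\|G(x)\|^2\le1$. An oracle of tolerance $\tau$ may answer with any number within $\tau$ of $\E_x[G(x)\cdot y]$.

\textbf{Theorem 2.} Suppose Assumptions 1 and 2 hold and $L\ge\log^2d$. Consider a learner that sees the labels only through polynomially many correlational queries of inverse-polynomial tolerance. There is a valid oracle for which, with overwhelming probability, its output $f$ satisfies
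\[
\E_x\|f(x)-y\|^2\ge\E_x\|y\|^2-1/d .
\]
Appendix C proves Theorem~2. For any student architecture, the gradient of the squared loss depends on $y$ only through such correlations. The theorem thus covers backpropagation with inexact gradients in this sense. It makes no claim about exact-arithmetic SGD.

\section{Layer Inversion}

\subsection{Layer Modeling}

Fix a hidden layer and write $N=d_l$, $z=z_l$ and $u=h_l$. The rApp holds $\hat y_j=A\hat u_j\in\R^N$, where $A$ is unknown and invertible and $\hat u_j$ is close to $u_j$. It seeks vectors $b$ for which $v=A^\top b$ is a signed coordinate vector $\pm e_i$. Define
\[
\widehat S=\Eh[\hat y\hat y^\top],\qquad\tilde b=\widehat S^{1/2}b/s .
\]

A smooth $F:\R^p\to\R$ is \emph{tame} if $F$ and each of its derivatives grow at most exponentially. It has \emph{rank at least $r$} if $\E\,\partial^\alpha F(\boldsymbol\Gamma)=0$ for all $|\alpha|<r$, where $\boldsymbol\Gamma\sim\mathcal N(0,qI)$. For $p=1$, this is equivalent to $\E\,\Gamma^mF(\Gamma)=0$ for $0\le m<r$.

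For a constant $R$, we fix $\chi,\varphi\in C_c^\infty(-1,1)$ such that each of
\begin{equation}
\begin{gathered}
\chi(\sigma),\quad\chi'(\sigma),\quad\sigma\chi'(\sigma)-1,\\
\varphi(\sigma),\quad\sigma\varphi(\sigma),\quad1+\varphi'(\sigma),\quad\sigma(1+\varphi'(\sigma))
\end{gathered}
\label{tests}
\end{equation}
has rank at least $R$. Lemma~8 shows that they exist. The constants $R,\eta,k,D,C_1$ used here depend only on $g,K,\beta$ and are chosen in Appendix~B.

\subsection{Problem Formulation}

A \emph{pseudo-expectation} of degree $D$ is a linear functional $\Et$ on polynomials in $b$ of degree at most $D$. It satisfies $\Et1=1$, $\Et f^2\ge0$ and $\Et[(\|\tilde b\|^2-1)f]=0$ whenever the degrees permit. Suppose $m$ neurons remain to be found, and let $\mathcal C$ contain one stored vector for each neuron already found. Problem \textbf{P1} is to find $\Et$ subject to
\begin{gather}
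\begin{gathered}
|\Et\Eh(b\cdot\hat y)^4-\E U^4|\le\eta,\\
\Et\Eh(b\cdot\hat y)^6\le1,\qquad\Et\Eh(b\cdot\hat y)^{2k}\le1,
\end{gathered}\label{S1}\\
\textstyle\sum_{c\in\mathcal C}\Et(c\cdot b)^2\le\eta,\label{S2}\\
\Et\,\tilde b\tilde b^\top\preceq(C_1/m)I .\label{S3}
\end{gather}
This is a semidefinite program of polynomial size.

\subsection{Solution}

We round a solution of P1 by drawing a matrix $G$ with independent standard Gaussian entries and forming
\begin{equation}
T(G)=m\,\Et[(\tilde b^\top G\tilde b)\,\tilde b\tilde b^\top].
\label{round}
\end{equation}
To \emph{refine} a vector $b$ means to repeat the following pair of updates $N$ times:
\begin{equation}
\begin{aligned}
b&\gets\bigl(1-\Eh\chi(b\cdot\hat y)\bigr)b,\\
b&\gets b+\widehat S^{-1}\Eh[\hat y\,\varphi(b\cdot\hat y)].
\end{aligned}
\label{refine}
\end{equation}

These steps reach inverse-polynomial accuracy. In case (W), $z=W_lh_{l-1}$ lies in a hyperplane, which gives the parity check. Problem \textbf{P2} is to minimize $\|\mathbf r(\theta)\|$ over $\theta=(B,a)$, where
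\[
\mathbf r(\theta)=\Bigl(n^{-1/2}\bigl(a\cdot\sigma^{-1}(B\hat y_j)\bigr)_{j\le n},\ \|a\|^2-1\Bigr).
\]
We start from the current $B$, with $a$ a unit bottom eigenvector of $\Eh[\sigma^{-1}(B\hat y)\sigma^{-1}(B\hat y)^\top]$. Let $J_0^+$ be the pseudoinverse of the Jacobian at this starting point. We iterate
\begin{equation}
\theta\gets\theta-J_0^+\mathbf r(\theta)
\label{GN}
\end{equation}
$O(L\log d+\log(1/\epsilon))$ times.

\begin{algorithm2e}[!tb]
\caption{Inversion of One Layer}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$\hat y_1,\dots,\hat y_n\in\R^N$}
\Output{Unmixing matrix $B$}
$\mathcal C\gets\varnothing$\;
\For{$m=N,\dots,1$}{
Solve P1\;
\For{at most $\lceil N^{1+1/\eta}\rceil$ trials}{
Draw $G$, and choose $b$ so that $\tilde b$ is a unit top eigenvector of \eqref{round}\;
Refine $b$ and rescale it to $\|\tilde b\|=1$\;
Accept and end the trials if evaluation at $b$ satisfies \eqref{S1} and \eqref{S2}\;
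}
Refine the accepted $b$ again (fail if there is none)\;
Append $b^\top$ to $B$ and add $\Eh[\hat y\,\chi'(b\cdot\hat y)]$ to $\mathcal C$\;
}
In case (W), improve $B$ by \eqref{GN}\;
In case (Q), round $B^{-1}$ to the grid and invert it\;
\end{algorithm2e}

\section{Conclusions}

We have shown that an inverse server-side model and layer-wise least squares can learn random chaotic tanh networks of any polynomial depth in polynomial time, with one exchange across the cut. The guarantee needs nearly orthogonal inputs, precise full-width labels, and either a spare neuron per layer or quantized weights. In this setting the labels alone reveal $W_1x$ up to a signed permutation, so withholding smashed data does not by itself protect the inputs. The degree of P1 is very large, and we make no claim of practical efficiency. Real weights at exactly constant width, narrow outputs and larger label noise are not covered.

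\section*{Appendix A\\Hidden-Layer Estimates}

Constants do not depend on $d$ or $l$, and $o(1)$ refers to $d\to\infty$. Only polynomially many overwhelming events are used, so they hold simultaneously. For $\theta\le1$, call $a_1,\dots,a_p\in\R^N$ \emph{$\theta$-regular} if, for all $i,j$,
\[
|a_i\cdot a_j/N-s^2\mathbf 1_{i=j}|\le\theta,\qquad\|a_i\|_\infty^2\le\theta\sqrt N .
\]

\textbf{Lemma 1.} \textit{(Gaussian comparison)} Let $a_1,\dots,a_p$ be $\theta$-regular, let $w$ have i.i.d.\ entries $g\zeta/\sqrt N$, and put $S=(w\cdot a_i)_{i\le p}$ and $\Xi=\operatorname{Cov}S-qI$. For fixed $p$ and tame $F$:
\begin{itemize}
\item[(a)] if $F$ has rank at least $r$, then $\E F(S)=O(\theta^{r/2})$;
\item[(b)] $\E F(S)=\E F(\boldsymbol\Gamma)+\frac12\langle\Xi,\E\nabla^2F(\boldsymbol\Gamma)\rangle+O(\theta^{3/2})$.
\end{itemize}

\textit{Proof.} Write $S=\sum_j\zeta_j\pi_j$ with $\pi_j\in\R^p$. Regularity gives $\Xi=O(\theta)$ and $\|\pi_j\|^2\le C\theta/\sqrt N$. Hence $\sum_j\|\pi_j\|^m\le C\theta^{m/2}$ for $m\ge4$.

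Let $\kappa_m$ be the cumulants of $\zeta$; the odd ones vanish. For $J\ge4$, the identity
\[
\E\,\zeta f(\zeta)=\sum_{m=1}^{J-1}\frac{\kappa_m}{(m-1)!}\E f^{(m-1)}(\zeta)
\]
holds for polynomials of degree at most $J-2$. By Taylor's theorem, its error for smooth $f$ is at most $C\,\E[(1+|\zeta|)^J\sup_{|t|\le|\zeta|}|f^{(J-1)}(t)|]$.

Put $S_t=tS+\sqrt{1-t^2}\,\boldsymbol\Gamma$, with $\boldsymbol\Gamma$ independent of $S$. Apply the identity to each $\zeta_j$, and Gaussian integration by parts to $\boldsymbol\Gamma$. This gives
\begin{align}
\frac{d}{dt}\E F(S_t)&=t\langle\Xi,\E\nabla^2F(S_t)\rangle+O(\theta^{J/2})\notag\\
&\ +\sum_{m=4}^{J-1}\frac{\kappa_mt^{m-1}}{(m-1)!}\sum_j\E(\pi_j\cdot\nabla)^mF(S_t).
\label{ode}
\end{align}
The remainder bound uses tameness and the bounded exponential moments of sub-Gaussian sums.

We prove $\sup_t|\E F(S_t)|=O(\theta^{r/2})$ by induction on $r$. It is trivial for $r\le0$. Otherwise $\E F(S_0)=0$, and we take $J=\max(r,4)$. A derivative of order $m$ in \eqref{ode} has rank at least $r-m$ and total coefficient $O(\theta^{m/2})$. Every term is therefore $O(\theta^{r/2})$, which proves (a).

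Applying this with $r=1$ gives $\E\nabla^2F(S_t)=\E\nabla^2F(\boldsymbol\Gamma)+O(\theta^{1/2})$. Integrating \eqref{ode} with $J=4$ proves (b).\qed

Let $\alpha_0=\E\sigma'(\Gamma)=\E[\Gamma U]/q$, and put
\[
\lambda_1=\frac{\E[\Gamma\sigma(\Gamma)\sigma'(\Gamma)]}{s^2},\qquad
\lambda_2=g^2\alpha_0^2=\frac{(\E\,\Gamma U)^2}{qs^2}.
\]
Both lie in $(0,1)$. For $\lambda_1$ this follows from $0<z\sigma'(z)/\sigma(z)<1$ for $z\ne0$, and for $\lambda_2$ from Cauchy--Schwarz. Let $\lambda=\max(\lambda_1,\lambda_2)$.

\textbf{Lemma 2.} \textit{(propagation)} Fix $p$ and $0<\varepsilon\le1/8$, and put $\theta_l=d^\varepsilon d_l^{-1/2}$. If $x_1,\dots,x_p$ are $\theta_0$-regular, then with overwhelming probability $h_l(x_1),\dots,h_l(x_p)$ are $\theta_l$-regular for every $l<L$.

\textit{Proof.} Suppose layer $l$ is regular, and let $h,h'$ be two of its vectors. For a row $w$ of $W_{l+1}$, Lemma~1(b) gives, up to $O(\theta_l^{3/2})$,
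\begin{align*}
\E\sigma(w\cdot h)^2-s^2&=\lambda_1(\|h\|^2/d_l-s^2),\\
\E\sigma(w\cdot h)\sigma(w\cdot h')&=\lambda_2\,h\cdot h'/d_l .
\end{align*}
Both are at most $(\lambda+o(1))\theta_{l+1}$ in absolute value. By Hoeffding's inequality, the averages over the rows are within $(1-\lambda)\theta_{l+1}/2$ of their means, except with probability $Ce^{-cd^{2\varepsilon}}$. Also $\|h_{l+1}\|_\infty\le1$. A union bound over $l$ finishes the proof.\qed

From now on, $z,u,N$ refer to a layer $1\le l<L$.

\textbf{Lemma 3.} \textit{(near independence)} For fixed tame $f_1,\dots,f_m$ of ranks at least $r_1,\dots,r_m$, and distinct $i_1,\dots,i_m$,
\begin{equation}
\E_x\prod_af_a(z_{i_a})\prec N^{-(r_1+\dots+r_m)/4}.
\label{dec}
\end{equation}
Consequently, for any fixed tame functions,
\begin{equation}
\E_x\prod_af_a(z_{i_a})-\prod_a\E f_a(\Gamma)\prec N^{-1/4}.
\label{ind}
\end{equation}

\textit{Proof.} Let $X$ be the left side of \eqref{dec}. For even $p$, write $\E X^p$ using $p$ independent inputs, and condition on their vectors at layer $l-1$. The rows of $W_l$ are independent, so the conditional expectation is $\prod_a\E f_a^{\otimes p}(S)$. It is always $O(1)$, because $\|h_{l-1}\|^2\le K^2d_{l-1}$.

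By Assumption~2 and Lemma~2, the vectors are $\theta_{l-1}$-regular with overwhelming probability. The function $f_a^{\otimes p}$ has rank at least $pr_a$, so Lemma~1 gives
\[
\E X^p\le C(d^\varepsilon N^{-1/2})^{p(r_1+\dots+r_m)/2}.
\]
Markov's inequality, with $\varepsilon$ small and $p$ large, proves \eqref{dec}. For \eqref{ind}, write each $f_a$ as its Gaussian mean plus a function of rank at least one.\qed

\textbf{Lemma 4.} \textit{(fourth moments)} There is $M=M(g,K)$ such that, with overwhelming probability, $M_l:=\sup_{\|a\|=1}\|a\cdot h_l\|_{L^4(x)}\le M$ for all $l<L$.

\textit{Proof.} Write $\sigma(t)=\alpha_0t+\xi(t)$. The odd function $\xi$ has rank at least three. Expand $\E_x(\sum_ia_i\xi(z_i))^4$ for unit $a$. A term in which $j\ge1$ indices occur exactly once has moment $\prec N^{-3j/4}$ by \eqref{dec}. The coefficients of these terms have absolute sum $O(N^{j/2})$, so they contribute $o(1)$. The remaining terms contribute $O(1)$ by \eqref{ind}. Thus $\|a\cdot\xi(z)\|_{L^4}\le C$ for all unit $a$.

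For the linear part, let $\mathcal T=\{\E_x[fh_{l-1}]:\|f\|_{L^{4/3}}\le1\}$. By duality,
\[
\sup_{\|a\|=1}\|a\cdot z\|_{L^4}=\sup_{t\in\mathcal T}\|W_lt\|.
\]
The set $\mathcal T$ is independent of $W_l$ and has radius $M_{l-1}$. For a standard Gaussian vector $\gamma$, its Gaussian width is
\[
w(\mathcal T)=\E_\gamma\|\gamma\cdot h_{l-1}\|_{L^4}\le(3\E_x\|h_{l-1}\|^4)^{1/4}\le C\sqrt{d_{l-1}} .
\]
The matrix deviation inequality \cite{lmpv} applies to a matrix $Z$ with $N$ independent isotropic sub-Gaussian rows. With probability at least $1-2e^{-\tau^2}$, it gives
\[
\sup_{t\in\mathcal T}\bigl|\|Zt\|-\sqrt N\|t\|\bigr|\le C_K\bigl(w(\mathcal T)+\tau\operatorname{rad}\mathcal T\bigr).
\]
Taking $\tau=d^{1/4}$ yields $M_l\le(g\alpha_0+o(1))M_{l-1}+C$. Since $g\alpha_0<1$ and $M_0\le K$, the claim follows.\qed

\textbf{Lemma 5.} \textit{(multilinear lower bound)} There is $\nu=\nu(g)\ne0$ such that, for each fixed $k$, the following is overwhelming. Every homogeneous polynomial $P=\sum_{|\alpha|=k}P_\alpha u^\alpha$ satisfies
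\begin{equation}
\nu^{2k}\sum_{|I|=k}P_I^2\le2\,\E_xP(u)^2+o(1)\sum_\alpha P_\alpha^2,
\label{ml}
\end{equation}
where $P_I$ is the coefficient of $\prod_{i\in I}u_i$.

\textit{Proof.} Since $\sigma$ is not a polynomial, some Hermite polynomial $\psi$ for $\mathcal N(0,q)$ of degree at least five has $\E\psi(\Gamma)^2=1$ and $\nu:=\E\psi(\Gamma)U\ne0$. Put $\psi_I=\prod_{i\in I}\psi(z_i)$, and consider the matrix $(\E_x\psi_Iu^\alpha)_{I,\alpha}$.

Let $j=|I\setminus\operatorname{supp}\alpha|$. If $j=0$, then $\alpha$ is the indicator of $I$, and the entry is $\nu^k+o(1)$ by \eqref{ind}. Otherwise the entry is $\prec N^{-5j/4}$ by \eqref{dec}. Each row and each column has $O(N^j)$ entries with a given $j$. The entries with $j\ge1$ therefore have absolute row and column sums $o(1)$, and hence operator norm $o(1)$. The same count shows that $(\E_x\psi_I\psi_{I'})$ is within $o(1)$ of the identity.

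Put $Q=\sum_IP_I\psi_I$ and $p_0^2=\sum_IP_I^2$. Then $\E_xQ^2\le(1+o(1))p_0^2$, while
\[
|\E_xPQ|\ge|\nu|^kp_0^2-o(1)\,p_0\Bigl(\sum_\alpha P_\alpha^2\Bigr)^{1/2}.
\]
Cauchy--Schwarz gives \eqref{ml}.\qed

Lemma~4 and the case $k=1$ show that $\Sigma=\E_xuu^\top$ satisfies
\begin{equation}
(\nu^2/3)I\preceq\Sigma\preceq M^2I .
\label{cov}
\end{equation}

\section*{Appendix B\\Proof of Theorem 1}

\textbf{The good event.} Let $D_1$ be a large constant, fixed after the other algorithm parameters, and let $n$ be a sufficiently large power of $d$. With probability $1-O(d^{-2})$, the following hold at every layer.

(E1) Lemmas 3--5 hold for the finitely many functions used below and their reflections $f(-z)$.

(E2) $\|W_l\|=O(1)$. Every square matrix obtained from $W_l$ by deleting $d_l-d_{l-1}$ rows has an inverse of norm at most $d^{3\beta+3}$. The first claim is the matrix deviation inequality on the unit ball. For the second, an $N\times N$ matrix of i.i.d.\ copies of $\zeta$ has least singular value at most $tN^{-1/2}$ with probability at most $C_Kt+c_K^N$, where $c_K<1$ \cite{rv}. Take $t=d^{-2\beta-2}$ and a union bound.

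(E3) All pre-activations on all samples are at most $\log d$ in absolute value. This follows from their conditional sub-Gaussian tails. In particular, $1-|u_i|\ge d^{-2}$ on the sample.

(E4) Every empirical average used below, evaluated on the true vectors, is within $d^{-D_1}$ of its expectation $\E_x$. For the polynomially many fixed products, use Chebyshev's inequality. For $\chi(v\cdot u)$, $u\chi'(v\cdot u)$ and $u\varphi(v\cdot u)$, uniformly over $\|v\|\le2$, use Hoeffding's inequality on a net.

Work on this event. Suppose $\max_j\|\hat u_j-u_j\|\le\delta$, where $\delta$ is at most a sufficiently small inverse power of $d$. Replacing $u$ by $\hat u$ then changes the averages in P1 and \eqref{refine} by at most $d^{-D_1}$.

We use the coordinates $v=A^\top b$, in which $b\cdot\hat y=v\cdot\hat u$. We have $\tilde b=Hv$ with $H^\top H=\Eh[\hat u\hat u^\top]/s^2$. By \eqref{cov} and \eqref{ind}, $\|H\|$ and $\|H^{-1}\|$ are bounded in terms of $g,K$, and $\|He_i\|=1+o(1)$.

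\textbf{Lemma 6.} \textit{(certificate)} There is $C_2=C_2(g,K)$ with the following property. For every $\eta\in(0,1)$ there are constants $k,D$ such that, for large $d$, every degree-$D$ pseudo-expectation satisfying \eqref{S1} obeys
\[
\Et\|v\|^4\le1+C_2\eta,\qquad\Et\sum_iv_i^4\ge1-C_2\eta .
\]

\textit{Proof.} Write $f\sqsubseteq f'$ if $f'-f$ is a sum of squares modulo $\|Hv\|^2-1$. All certificates below have degree independent of $d$, and $D$ is chosen above these degrees. We use three rules.
\begin{itemize}
\item $\|v\|^2\sqsubseteq\omega$ for a constant $\omega=\omega(g,K)\ge1$.
\item If $f\ge0$ on $[-\sqrt\omega,\sqrt\omega]$, then $0\sqsubseteq f(v_i)$. Indeed, the Markov--Luk\'acs theorem gives $f(t)=f_0(t)+(\omega-t^2)f_1(t)$ with sums of squares $f_0,f_1$.
\item If $\pm f\sqsubseteq F$ and $\pm f'\sqsubseteq F'$, then $\pm ff'\sqsubseteq FF'$.
\end{itemize}
In particular, all pseudo-moments are bounded. We may thus replace $\Eh,\hat u$ by $\E_x,u$ in \eqref{S1} at cost $o(1)$. Likewise $\pm(v^\top\Sigma v-s^2)\sqsubseteq o(1)$.

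For a constant integer $\rho$, split $v=a+t$, where
\[
t_i=v_i(1-v_i^2/\omega)^\rho,\qquad\tau=\|t\|^2 .
\]
Thus $t$ collects the small coordinates. The second rule gives
\[
t_i^2\sqsubseteq v_i^2,\quad t_i^2\sqsubseteq\omega/\rho,\quad a_i^2\sqsubseteq v_i^2,\quad\pm a_i\sqsubseteq\rho v_i^2 .
\]

\emph{The part $t$ is small.} Inequality \eqref{ml} compares quadratic forms in the coefficients of $P$. It therefore has a sum-of-squares proof when $P=(v\cdot u)^k$. Here $P_I=k!\prod_{i\in I}v_i$ and $\sum_\alpha P_\alpha^2\sqsubseteq k!\,\omega^k$. By \eqref{S1},
\[
\nu^{2k}(k!)^2\,\Et\sum_{|I|=k}\prod_{i\in I}v_i^2\le3 .
\]
In the expansion of $\tau^k$, the terms with a repeated index sum to at most $\binom k2\tau^{k-2}\sum_it_i^4\sqsubseteq k^2\omega^k/\rho$. Hence
\[
\Et\tau^k\le\frac3{\nu^{2k}k!}+\frac{k^2\omega^k}\rho .
\]
Since $\nu$ does not depend on $k$, we can choose a power of two $k$, and then $\rho$, making the right side at most $\eta^{2k}$. Repeated Cauchy--Schwarz gives $\Et\tau\le\eta^2$.

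\emph{The part $a$ sees independent neurons.} Let $\mathbf U$ have i.i.d.\ coordinates distributed as $U$. For $j\le6$, the $j$th moment tensors of $u$ and $\mathbf U$ differ entrywise by $o(1)$, by \eqref{ind}. Using $\pm a_i\sqsubseteq\rho v_i^2$, we obtain
\begin{equation}
\pm\bigl(\E_x(a\cdot u)^j-\E(a\cdot\mathbf U)^j\bigr)\sqsubseteq o(1)(\rho\omega)^j=o(1).
\label{head}
\end{equation}

\emph{Second moments.} The differences
\[
\|v\|^2-\|a\|^2=t\cdot(v+a),\quad v^\top\Sigma v-a^\top\Sigma a=t^\top\Sigma(v+a)
\]
have squares $\sqsubseteq C\tau$, by Lagrange's identity. With \eqref{head} for $j=2$, this shows that $(\|v\|^2-1)^2$ and $(\|a\|^2-1)^2$ are both $\sqsubseteq C\tau+o(1)$. Therefore $\Et\|v\|^4$ and $\Et\|a\|^4$ equal $1+O(\eta)$. Here and below, the constants depend only on $g,K$.

\emph{Fourth moments.} Put $X=v\cdot u$ and $Y=a\cdot u$. Then $\Et\E_x(X-Y)^2\le M^2\eta^2$ and $\Et\E_xX^6\le2$. Comparing coefficients gives $\E(a\cdot\mathbf U)^6\sqsubseteq15\|a\|^6$, so $\Et\E_xY^6=O(1)$ by \eqref{head}. The binary form
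\[
8(X^6+Y^6)-(X^3+X^2Y+XY^2+Y^3)^2
\]
is nonnegative, hence a sum of squares. Cauchy--Schwarz now gives $\Et\E_x(X^4-Y^4)=O(\eta)$.

With $\kappa=\E U^4-3s^4$, we have
\[
\E(a\cdot\mathbf U)^4=3s^4\|a\|^4+\kappa\sum_ia_i^4 .
\]
Thus \eqref{S1} and \eqref{head} imply $\kappa\,\Et\sum_ia_i^4=\kappa+O(\eta)$. Since $a_i^4\sqsubseteq v_i^4$, it remains to check that $\kappa\ne0$.

Let $z_0>0$ solve $g\sigma(z_0)=z_0$. Using $\E(gU)^2=\E\Gamma^2$,
\[
g^4\kappa=\E\bigl[(g^2U^2-\Gamma^2)(g^2U^2+\Gamma^2-2z_0^2)\bigr].
\]
The two factors have opposite signs almost surely, so $\kappa<0$.\qed

Put $\varepsilon_0=N^{2-R/4}$ with $R\ge12$, and $C_1=2M^2/s^2$. Let $\mathcal F$ be the set of neurons already found. We maintain the invariant that the stored vectors are $A(\pm e_i+O(\varepsilon_0))$, one for each $i\in\mathcal F$.

\textbf{Lemma 7.} \textit{(rounding)} For small $\eta$, P1 is feasible. For any solution, one trial gives $\|v\mp e_i\|=O(\sqrt\eta)$ for some $i\notin\mathcal F$, with probability at least $N^{-1/\eta}/2$. The implied constant depends only on $g,K$.

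\textit{Proof.} The uniform law on $\{e_i/\|He_i\|:i\notin\mathcal F\}$ satisfies \eqref{S1}--\eqref{S3} with slack, by \eqref{ind}, the invariant and \eqref{cov}.

Given a solution, put $p_i=\Et v_i^4$ and $p_i'=\Et v_i^2(\|v\|^2-v_i^2)\ge0$. Lemma~6 gives $\sum_ip_i'\le2C_2\eta$. Constraint \eqref{S2} gives $\sum_{i\in\mathcal F}\Et v_i^2\le3\eta$, so $\sum_{i\notin\mathcal F}p_i\ge3/4$. Hence some $i\notin\mathcal F$ satisfies
\[
p_i-\frac{p_i'}{8C_2\eta}\ge\frac1{2m}.
\]
The positive semidefinite matrix $Y=\Et[v_i^2vv^\top]/p_i$ has $Y_{ii}=1$ and remaining trace at most $8C_2\eta$. Thus $Y=e_ie_i^\top+O(\sqrt\eta)$.

Let $f=H^{-\top}e_i$ and $G_0=ff^\top/\|f\|^2$. Then
\[
T(G_0)=\frac{mp_i}{\|f\|^2}\,HYH^\top,
\]
and the scalar factor is bounded below. Write $G=\gamma G_0+G'$, with $\gamma$ standard normal and independent of $G'$.

To bound $T(G')$, take a unit vector $w$ and a three-tensor $X$ of unit Frobenius norm, viewed as an $N^2\times N$ matrix. Since $\langle X,\tilde b^{\otimes3}\rangle^2\sqsubseteq\|X\tilde b\|^2$, Cauchy--Schwarz and \eqref{S3} give
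\[
\bigl|m\,\Et[(w\cdot\tilde b)\langle X,\tilde b^{\otimes3}\rangle]\bigr|\le C_1 .
\]
Equivalently, $\|\sum_{j,j'}T(e_je_{j'}^\top)^2\|\le C_1^2$. A Gaussian series of symmetric $N\times N$ matrices satisfies $\E\|\sum_j\gamma_jZ_j\|\le(2\|\sum_jZ_j^2\|\log2N)^{1/2}$ \cite{tropp}. By Jensen's inequality, $\E\|T(G')\|\le\E\|T(G)\|=O(\sqrt{\log N})$.

Thus $\|T(G')\|=O(\sqrt{\log N})$ with probability at least $1/2$. Independently, $\gamma\ge\sqrt{(\log N)/\eta}$ with probability at least $N^{-1/\eta}$. On both events, $T(G)$ is a positive multiple of $He_ie_i^\top H^\top+O(\sqrt\eta)$. Its top eigenvector is then within $O(\sqrt\eta)$ of $\pm He_i$.\qed

\textbf{Lemma 8.} \textit{(refinement)} Functions satisfying \eqref{tests} exist. There is a constant $\eta_0=\eta_0(g,K,R)>0$ such that refinement takes every $v$ within $\eta_0$ of $\pm e_i$ to within $O(\varepsilon_0)$ of it. The corresponding stored vector is $A(\pm e_i+O(\varepsilon_0))$.

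\textit{Proof.} The conditions \eqref{tests} prescribe values of the functionals
\[
f\mapsto\E[\Gamma^mU^jf(U)],\qquad f\mapsto\E[\Gamma^mU^jf'(U)]
\]
for $0\le m<R$ and $j\in\{0,1\}$. It suffices to prove that they are linearly independent on $C_c^\infty(-1,1)$.

Substitute $\Phi=f\circ\sigma$, so that $f'(\sigma)=\Phi'\cosh^2$. After integration by parts, a linear relation becomes
\[
P_1+P_2\tanh z=Q'-zQ/q,
\]
where $Q=P_3\cosh^2z+P_4\sinh z\cosh z$ and the $P_j$ are polynomials. The right side is entire and $\tanh$ has infinitely many poles, so $P_2=0$. The coefficients of $e^{\pm2z}$ give $P_\pm'\pm2P_\pm-zP_\pm/q=0$ for $P_\pm=P_3\pm P_4$. Comparing degrees gives $P_\pm=0$. Hence all $P_j$ vanish.

For convergence, let $v=e_i+e$; the other sign follows by reflection. Empirical errors are absorbed in $\varepsilon_0$. By \eqref{dec} and \eqref{tests}, each of
\[
\E_x\chi(u_i),\qquad\E_x[u\chi'(u_i)]-e_i,\qquad\E_x[u\varphi(u_i)]
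\]
is $O(\varepsilon_0)$. For the same reason,
\[
\Omega:=\E_x[(1+\varphi'(u_i))uu^\top]=\Omega_{ii}e_ie_i^\top+O(\varepsilon_0),
\]
with $\Omega_{ii}=O(1)$.

Taylor's theorem gives $\E_x\chi(v\cdot u)=e\cdot e_i+O(\|e\|^2+\varepsilon_0)$. After the first update, the error $e'$ therefore satisfies
\[
\|e'\|=O(\|e\|+\varepsilon_0),\qquad e'\cdot e_i=O(\|e\|^2+\varepsilon_0).
\]
In the second update, the Taylor remainder has norm at most $C\sup_{\|w\|=1}\E_x|w\cdot u|(e'\cdot u)^2\le CM^3\|e'\|^2$, by Lemma~4. The new error is thus
\[
\Sigma^{-1}\Omega e'+O(\|e'\|^2+\varepsilon_0)=O(\|e\|^2+\varepsilon_0).
\]
For small $\eta_0$, each pair of updates halves the error up to $O(\varepsilon_0)$. The claim about the stored vector follows from the estimate for $\E_x[u\chi'(u_i)]$, \eqref{cov} and the Lipschitz continuity of $\chi'$.\qed

\textbf{Lemma 9.} \textit{(parity check)} In case (W), there is $C_3=C_3(g,K,\beta)$, independent of $R$, with the following property. Suppose $\delta\le d^{-C_3}$ and $\|BA-\Pi\|\le d^{-C_3}$ for a signed permutation $\Pi$. Then $O(\log(1/\delta))$ or more iterations of \eqref{GN} give $\|BA-\Pi\|\le d^{C_3}\delta$.

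\textit{Proof.} With an injective Jacobian, the iteration is invariant under linear changes of parameters. Since $\sigma^{-1}$ is odd, we may use the coordinates $V=\Pi^\top BA$ and $\Pi^\top a$, writing $a$ again for the latter. The target is $\theta_*=(I,a_*)$, where $a_*$ is a unit vector with $a_*^\top W_l=0$.

Apply (E2) to $W_l$ with row $i$ deleted. This bounds the other coordinates of $a_*$ by $d^{O(1)}|a_{*,i}|$, so $|a_{*,i}|\ge d^{-O(1)}$ for every $i$. Also, $\Eh zz^\top$ has kernel spanned by $a_*$, and its other eigenvalues are at least $d^{-O(1)}$. This follows from (E2), (E4) and \eqref{cov}, with Assumption~2 replacing \eqref{cov} when $l=1$.

We first bound the Jacobian at $\theta_*$ for exact data. In direction $(E,e)$, the derivative of $a\cdot\sigma^{-1}(Vu)$ is
\[
\ell=e\cdot z+\sum_{i,j}Y_{ij}\,u_j\cosh^2z_i,\qquad Y_{ij}=a_{*,i}E_{ij}.
\]
The derivative of $\mathbf r$ has squared norm $\mathcal D^2=\Eh\ell^2+4(a_*\cdot e)^2$.

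Let $(f_0,f_1,f_2,f_3)=(1,\sigma,\cosh^2,\sigma\cosh^2)$. These functions are linearly independent over the polynomials, as is seen from the poles and the coefficients of $e^{\pm2z}$. For any fixed $r$, there are therefore $\psi_1,\psi_2,\psi_3\in C_c^\infty(\R)$ such that every $\psi_mf_{m'}-\mathbf 1_{m=m'}$ has rank at least $r$. Define
\[
\Psi_{ij}=\psi_2(z_i)\psi_1(z_j)\ \ (i\ne j),\qquad\Psi_{ii}=\psi_3(z_i).
\]
By \eqref{dec},
\begin{align*}
\E_x[\Psi_{ij}u_{j'}\cosh^2z_{i'}]-\mathbf 1_{(i,j)=(i',j')}&\prec N^{-r/4},\\
\E_x[\Psi_{ij}z_{i'}]&\prec N^{-(r-1)/4}.
\end{align*}
The $\Psi_{ij}$ are bounded, so $|\Eh\Psi_{ij}\ell|\le C\mathcal D$. With (E4), this yields
\[
\|Y\|_F\le CN\mathcal D+CN^{3-r/4}(\|Y\|_F+\|e\|).
\]
The spectral gap of $\Eh zz^\top$ and (E3) give
\[
\|e\|\le d^{O(1)}(\mathcal D+\|Y\|_F),
\]
with an exponent independent of $r$. Taking $r$ large and combining these bounds gives $\|E\|_F+\|e\|\le d^{O(1)}\mathcal D$.

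By (E3), the first three derivatives of $\sigma^{-1}$ are polynomially bounded near the samples. Hence, for the perturbed data, some $\Lambda=d^{O(1)}$ has these properties:
\begin{itemize}
\item $\|\mathbf r(\theta_*)\|\le\Lambda\delta$;
\item within distance $1/\Lambda$ of $\theta_*$, the Jacobian is $\Lambda$-Lipschitz and has least singular value at least $1/\Lambda$.
\end{itemize}
For large $C_3$, the spectral gap places the starting point within $1/(4\Lambda^2)$ of $\theta_*$, after choosing the sign of $a_*$. Inside this ball, the next iterate $\theta'$ satisfies
\begin{align*}
\|\theta'-\theta_*\|&\le\Lambda\|J_0(\theta-\theta_*)-\mathbf r(\theta)\|\\
&\le\tfrac12\|\theta-\theta_*\|+\Lambda^2\delta .
\end{align*}
The iterates stay in the ball and reach error $3\Lambda^2\delta$.\qed

\textbf{Completing the proof.} Choose $R$ so that $N\varepsilon_0\le d^{-C_3-\beta-1}$, taking $C_3=0$ in case (Q). Next choose $\eta$ so that the $O(\sqrt\eta)$ errors are below $\eta_0$. Then choose $k,D$ by Lemma~6, and finally $D_1$ and $n$.

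By Lemmas 7 and 8, except with probability $e^{-N/2}$, some trial in a given round produces a vector within $O(\varepsilon_0)$ of a new $\pm e_i$. Such a vector passes the test. Conversely, apply Lemma~6 to evaluation at any accepted $v$. It gives $\|v\|^2\le1+O(\eta)$ and
\[
\max_iv_i^2\ge\sum_iv_i^4/\|v\|^2\ge1-O(\eta).
\]
So $v$ is within $O(\sqrt\eta)$ of some $\pm e_i$, and \eqref{S2} forces $i\notin\mathcal F$. The second refinement restores the invariant.

After $N$ rounds, $\|BA-\Pi_l\|\le N\varepsilon_0$ for a signed permutation $\Pi_l$. In case (W), Lemma~9 improves this to $d^{C_3}\delta$. In case (Q), $\|B^{-1}-A\Pi_l^\top\|<\Delta/2$, so rounding makes $BA=\Pi_l$ exactly.

In Step~2, $A$ consists of the first $d_l$ rows of $\Pi_{l+1}W_{l+1}$, so (E2) applies to it. The good event concerns only the true weights and samples, so reusing the examples across layers causes no dependence problem. Let $\delta_l$ bound $\|\hat z_l-\Pi_lz_l\|$ on all samples. By (E2), (E3) and the previous paragraph, we may take
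\[
\delta_l=d^{C_4}\delta_{l+1}
\]
for a constant $C_4$, provided $\delta_{l+1}$ is below a fixed inverse power of $d$. Starting from $\delta_L=\epsilon d^{-CL}$ with $C$ large, this condition holds at every layer. The Gram matrices in \eqref{ls} have polynomially bounded inverses, by \eqref{cov} and Assumption~2. Hence \eqref{ls} has error at most $\epsilon$. The total failure probability is below $1/d$.

It remains to bound the running time. In the variable $\tilde b$, P1 is a bounded semidefinite program of size $N^{O(D)}$. Mix the feasible law of Lemma~7 with an inverse-polynomial multiple of the uniform law on the sphere. This gives a relative interior point with inverse-polynomial margin, so the ellipsoid method finds a solution in polynomial time \cite{gls}. The moment steps need only inverse-polynomial numerical accuracy. All other operations need $O(L\log d+\log(1/\epsilon))$ bits, and their rounding errors are absorbed in $\delta_l$. There are polynomially many trials and iterations.\qed

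\section*{Appendix C\\Proof of Theorem 2}

Fix an even $p\ge4$ and a $d^{-3/8}$-regular pair $x,x'$, with hidden vectors $h_l,h_l'$. For $l\ge1$, let $\mu_l$ have coordinates
\[
\mu_l^{ab}=\frac1{d_l}\sum_jh_{l,j}^a(h'_{l,j})^b-\E U^a\,\E U^b,
\]
where $a+b\in\{2,4,\dots,p\}$. By Lemmas 1 and 2 and Hoeffding's inequality, with overwhelming probability all layers are $d^{-3/8}$-regular and $V_l:=d^{1/4}\mu_l=O(d^{-1/8})$.

In \eqref{ode} with $J=p$, the entries of $\Xi$ are $g^2\mu_l^{ab}$ with $a+b=2$. The higher-order coefficients are affine in $\mu_l$, with coefficients $O(1/d)$. Substitute the integrated identity into itself $p/2$ times. For any fixed tame $F$, this expresses the expectation of $F$ at one neuron of the next layer as a polynomial in $\mu_l$, with error $O(d^{-3p/16})$. The polynomial has bounded degree and coefficients and does not depend on $x,x'$.

The conditional mean of $V_{l+1}$ is therefore $\Theta V_l$, plus a polynomial in $V_l$ with coefficients $O(d^{-1/4})$, plus $O(d^{-p/8})$. The fixed matrix $\Theta$ has nonzero columns only for $a+b=2$. Its block on those coordinates is $\operatorname{diag}(\lambda_1,\lambda_2,\lambda_1)$, so its spectral radius is $\lambda<1$.

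The rows of $W_{l+1}$ are independent. A conditional cumulant of $V_{l+1}$ of order $j\ge2$ is thus $d^{j/4}d_{l+1}^{1-j}=O(d^{-1/2})$ times a one-neuron cumulant, which has a polynomial expansion of the same kind.

Let $\mathbf m_l=(\E V_l^\alpha)_{1\le|\alpha|\le p}$. Express moments through cumulants, and discard monomials of degree above $p$, each of which is $O(d^{-p/8})$. We obtain
\[
\mathbf m_{l+1}=(\Theta_p+E_l)\mathbf m_l+\mathbf c_l+O(d^{-p/8}).
\]
Here $\Theta_p$ is the action of $\Theta$ on nonconstant monomials, and has spectral radius $\lambda$. The matrix $E_l=O(d^{-1/4})$ and the vector $\mathbf c_l$ do not depend on the inputs.

The pair $(x,-x')$ is also regular. Subtract its recursion and use a norm in which $\Theta_p$ contracts. Since $L\ge\log^2d$, the two vectors $\mathbf m_{L-1}$ differ by $O(d^{-p/8})$. The network is odd, so $\mu^{11}$ changes sign between the two pairs. Hence $\E_W\mu_{L-1}^{11}=O(d^{-p/8})$.

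Irregular pairs have probability $d^{-\omega(1)}$, and $p$ is arbitrary. For any query $G$ independent of the weights, Cauchy--Schwarz now gives
\begin{align*}
\E_W(\E_xG\cdot y)^2&=g^2\,\E_{x,x'}\bigl[G(x)\cdot G(x')\,\E_W\mu_{L-1}^{11}\bigr]\\
&=d^{-\omega(1)},
\end{align*}
uniformly in $G$.

Run the learner with every answer equal to zero. Its queries and its output $f$ are then independent of the weights. By Markov's inequality, with overwhelming probability all these answers are valid and $|\E_xf\cdot y|\le d^{-1}\|f\|_{L^2}$. Thus $\E_x\|f-y\|^2\ge\E_x\|y\|^2-d^{-2}$. The oracle that answers zero whenever this is valid proves the theorem.\qed

\begin{thebibliography}{99}
\bibitem{splitfed} C.~Thapa, M.~A.~P. Chamikara, S.~Camtepe, and L.~Sun, ``SplitFed: When federated learning meets split learning,'' in \emph{AAAI}, 2022.
\bibitem{splitme} S.~Gu, C.~You, B.~Ren, and D.~Guo, ``Communication and computation efficient split federated learning in O-RAN,'' arXiv:2508.02534, 2025.
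\bibitem{gklw} R.~Ge, R.~Kuditipudi, Z.~Li, and X.~Wang, ``Learning two-layer neural networks with symmetric inputs,'' in \emph{ICLR}, 2019.
\bibitem{bjw} A.~Bakshi, R.~Jayaram, and D.~P. Woodruff, ``Learning two layer rectified neural networks in polynomial time,'' in \emph{COLT}, 2019.
\bibitem{dsv} A.~Daniely, N.~Srebro, and G.~Vardi, ``Most neural networks are almost learnable,'' arXiv:2305.16508, 2023.
\bibitem{abgm} S.~Arora, A.~Bhaskara, R.~Ge, and T.~Ma, ``Provable bounds for learning some deep representations,'' in \emph{ICML}, 2014.
\bibitem{tang} J.~Tang, Q.~Chen, S.~Ding, and C.~Fang, ``Beyond overparameterization: Provable learning of input-convex multi-layer polynomial networks with active queries,'' arXiv:2610.04999, 2026.
\bibitem{han} D.-J. Han, H.~I. Bhatti, J.~Lee, and J.~Moon, ``Accelerating federated learning with split learning on locally generated losses,'' in \emph{ICML Workshop on Federated Learning}, 2021.
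\bibitem{bengio} Y.~Bengio, ``How auto-encoders could provide credit assignment in deep networks via target propagation,'' arXiv:1407.7906, 2014.
\bibitem{zhuang} H.~Zhuang et al., ``Analytic learning of convolutional neural network for pattern recognition,'' arXiv:2202.06504, 2022.
\bibitem{fp} R.~O'Shea and B.~Rajendran, ``Closed-form feedback-free learning with forward projection,'' arXiv:2501.16476, 2025.
\bibitem{gauss} S.~S. Chen and R.~A. Gopinath, ``Gaussianization,'' in \emph{NIPS}, 2000.
\bibitem{lei} Q.~Lei, A.~Jalal, I.~S. Dhillon, and A.~G. Dimakis, ``Inverting deep generative models, one layer at a time,'' arXiv:1906.07437, 2019.
\bibitem{daniely} A.~Daniely, ``Deep networks learn deep hierarchical models,'' arXiv:2601.00455, 2026.
\bibitem{cgkm} S.~Chen, A.~Gollakota, A.~R. Klivans, and R.~Meka, ``Hardness of noise-free learning for two-hidden-layer neural networks,'' arXiv:2202.05258, 2022.
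\bibitem{das} A.~Das, S.~Gollapudi, R.~Kumar, and R.~Panigrahy, ``On the learnability of deep random networks,'' arXiv:1904.03866, 2019.
\bibitem{aak} N.~Agarwal, P.~Awasthi, and S.~Kale, ``A deep conditioning treatment of neural networks,'' arXiv:2002.01523, 2020.
\bibitem{poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli, ``Exponential expressivity in deep neural networks through transient chaos,'' in \emph{NIPS}, 2016.
\bibitem{lp} A.~Lytova and L.~Pastur, ``Central limit theorem for linear eigenvalue statistics of random matrices with independent entries,'' \emph{Ann. Probab.}, vol.~37, 2009.
\bibitem{bks} B.~Barak, J.~A. Kelner, and D.~Steurer, ``Dictionary learning and tensor decomposition via the sum-of-squares method,'' in \emph{STOC}, 2015.
\bibitem{mss} T.~Ma, J.~Shi, and D.~Steurer, ``Polynomial-time tensor decompositions with sum-of-squares,'' in \emph{FOCS}, 2016.
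\bibitem{fastica} A.~Hyv\"arinen, ``Fast and robust fixed-point algorithms for independent component analysis,'' \emph{IEEE Trans. Neural Netw.}, vol.~10, 1999.
\bibitem{lmpv} C.~Liaw, A.~Mehrabian, Y.~Plan, and R.~Vershynin, ``A simple tool for bounding the deviation of random matrices on geometric sets,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 2017.
\bibitem{rv} M.~Rudelson and R.~Vershynin, ``The Littlewood--Offord problem and invertibility of random matrices,'' \emph{Adv. Math.}, vol.~218, 2008.
\bibitem{tropp} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, 2015.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\end{thebibliography}
\end{document}
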